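\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage,booktabs,algorithm,algorithmic,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\err}{error}
\DeclareMathOperator{\sep}{sep}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\fem}{\textsf{FEM}\xspace}
\newcommand{\sfem}{\textsf{sepFEM}\xspace}
\newcommand{\dq}{\textsf{DualQuery}\xspace}
\newcommand{\dqrs}{\textsf{DQRS}\xspace}
\newcommand{\dqb}{\textsf{DQB}\xspace}
\newcommand{\mwem}{\textsf{MWEM}\xspace}

\begin{document}

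\title{Short Proofs for Oracle-Efficient Private Synthetic Data Release}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vietri, Tian, Bun, Steinke and Wu gave three algorithms that use an optimization oracle to build differentially private synthetic data and that stay private when the oracle fails. We give one elementary proof, about a page long, for their two primal algorithms \fem and \sfem. It invokes no theorem about regret or equilibria. The algorithms are unchanged, and the dependence of their error on the dimension improves from $d^{3/4}$ and $d^{5/8}$ to $d^{1/2}$. We also prove the guarantee stated for their third algorithm, with the same oracle and the same order of oracle calls, for a simpler algorithm that needs no rejection sampling.
\end{abstract}

\section{Introduction}

A curator who holds sensitive records often wants to publish many statistics about them without exposing any one person. Formally, the curator has a dataset $D\in\cX^n$ over the domain $\cX=\{0,1\}^d$ and a finite class $\cQ$ of queries $q\colon\cX\to[0,1]$. The answer $q(D)$ is the average of $q$ over the records. The task is to release, under differential privacy \citep{DMNS06}, \emph{synthetic data} $\hD$ such that $|q(D)-q(\hD)|\le\alpha$ for all $q\in\cQ$.

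Private multiplicative weights and its variant \mwem \citep{HR10,HLM12} do this with error growing as $d^{1/4}$, but they store a weight for each of the $2^d$ possible records. An \emph{oracle-efficient} algorithm passes the hard part of the computation to a solver and otherwise runs in time polynomial in $d$, $n$ and $|\cQ|$. The main result of \citet[Theorem 8 with Corollaries 8.1 and 8.2]{VTBSW20} is that two such algorithms, \fem and \sfem, are private for every solver and, given a correct solver, match the dependence of \mwem on $n$ and $|\cQ|$. Their Theorem 9 treats a third algorithm, \dqrs, which trades accuracy for fewer oracle calls.

\paragraph{Overview of our results.}
We begin with the \emph{primal} algorithms \fem and \sfem. The original analysis imports a separate regret theorem for each, from \citet{SN20} and \citet{SKS16}. It then bounds the sampling error and the error of the exponential mechanism in every round, converts regret into an approximate equilibrium, and converts the equilibrium into accuracy. We replace this by two inequalities that serve both algorithms.
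\begin{enumerate}
\item The noise usually makes the best record win by more than $1$, so adding a query does not change the winner. The expected optimum therefore grows at a known rate, and it never falls below the value of the objective on $D$.
\item A single exponential moment accounts for the sampling and the exponential mechanism together.
\end{enumerate}
Apart from basic properties of differential privacy, the only result we cite in the proof is Hoeffding's bound. The resulting bounds are stronger than the original ones and hide no logarithms (Table~\ref{tab}).

We then turn to the \emph{dual} guarantee. \dqrs saves privacy budget by carrying sampled queries from round to round through rejection sampling. Our algorithm \dqb draws one sample for a whole block of rounds. The sampling weights already contain the block's entire dependence on $D$, so the rest of the block is post-processing. Here it is the guarantee that we reprove, and not the accuracy of \dqrs itself.

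\begin{table}[h]
\caption{Comparison of error bounds}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\toprule
Algorithm & \citet{VTBSW20} & This paper\\
\midrule
\fem & $\widetilde O(d^{3/4}\kappa)$ & $9\,d^{1/2}\kappa$\\
\sfem & $\widetilde O(m^{3/8}d^{1/4}\kappa)$ & $9\,m^{3/8}d^{1/8}\kappa$\\
Dual & $\widetilde O\big(d\log^3|\cQ|/(\rho n^2)\big)^{1/5}$, by \dqrs & the same, by \dqb\\
\bottomrule
\end{tabular}
\end{center}
Here privacy is $\rho$-zCDP, $\beta$ is the failure probability, $m$ is the size of a separator set, and $\kappa=\sqrt{\ln(|\cQ|/\beta)}\,/(\rho^{1/4}n^{1/2})$.
\end{table}

\subsection{Additional related work}

The view of query release as a game comes from \citet{HRU13} and from the \dq algorithm of \citet{GGHRW14}. Oracle-efficient privacy was formalized by \citet{NRW19}. Recently \citet{GGKKKM26} reached the rate of \mwem efficiently for query classes of bounded treewidth, using a Gibbs sampler.

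The closest work to our first inequality is the analysis by \citet{DHLSSV20} of a generalization of follow-the-perturbed-leader \citep{KV05}. They show that the leader changes only when some noise coordinate falls in a short interval. That idea is the source of our better exponents, and we claim no novelty for it. We use it in the older form of the isolation lemma \citep{MVV87,BV06}, which concerns a single objective, and apply it to the expected-maximum potential of \citet{ALST14}. This makes the be-the-leader induction and the reduction from adaptive to oblivious adversaries unnecessary. Substituting their $O(m\sqrt T)$ regret bound into the original analysis would keep all its other steps and give error proportional to $m^{1/2}$, which misses the \sfem bound when $m\gg d^2$. See \citet{NTF26} for later work on correlated perturbations. Our second inequality is a change of measure of the kind common in PAC-Bayesian bounds.

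The closest work to \dqb, besides \dq, is boosting for queries \citep{DRV10}, which repeatedly fits a synopsis to a sample of queries. \citet{DNT15} combine it with the method of \citet{FW56}. Those algorithms measure the sampled queries with noise, whereas \dqb never measures them. We use the exponential potential of \citet{FS97} and the standard Frank--Wolfe recursion \citep{Jaggi13}, and we prove what we need about both.

\section{Preliminaries}

Two datasets in $\cX^n$ are \emph{neighbors} if they differ in one record. We identify a dataset with its empirical distribution. For a distribution $p$ on $\cX$ and any $f\colon\cX\to\mathbb R$, we write $f(p)=\E_{x\sim p}f(x)$. Only \fem needs $\cX$ to be a cube. Elsewhere $\cX$ may be any finite set, with $d=\log_2|\cX|\ge1$.

\begin{definition}[DP and zCDP \citep{DMNS06,BS16}]
A mechanism $\cM$ is $(\eps,\delta)$-DP if $\Pr[\cM(D)\in S]\le e^\eps\Pr[\cM(D')\in S]+\delta$ for all neighbors $D,D'$ and events $S$. It is $\rho$-zCDP if, for all neighbors and all $a>1$, the R\'enyi divergence of order $a$ between $\cM(D)$ and $\cM(D')$ is at most $\rho a$.
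\end{definition}

\begin{lemma}[Properties of zCDP \citep{BS16}]\label{lem:zcdp}
An $(\eps,0)$-DP mechanism is $(\eps^2/2)$-zCDP. The parameter $\rho$ adds under adaptive composition and is preserved by post-processing. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
\end{lemma}

In particular, for $\eps\le1$ and $\delta\le1/2$ we obtain $(\eps,\delta)$-DP by taking
\begin{equation}\label{eq:rho}
\rho=\frac{\eps^2}{9\ln(1/\delta)}.
\end{equation}
Every algorithm below reads $D$ only through the following mechanism.

\begin{lemma}[Exponential Mechanism \citep{MT07}]\label{lem:em}
Fix $\lambda>0$ and $b\colon\cQ\to\mathbb R$. Drawing $q\in\cQ$ with probability proportional to $\exp(\lambda q(D)-b(q))$ is $(2\lambda/n,0)$-DP, and hence $(2\lambda^2/n^2)$-zCDP.
\end{lemma}

\begin{lemma}[Hoeffding's Bound \citep{Hoeffding63}]\label{lem:hoeff}
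If $Y$ is the average of $s$ independent $[0,1]$-valued variables, then $\E e^{\lambda(\E Y-Y)}\le e^{\lambda^2/(8s)}$ for all real $\lambda$, and $\Pr[|Y-\E Y|>a]\le2e^{-2sa^2}$ for all $a>0$.
\end{lemma}

\section{Query Release Game}

As in \citet{VTBSW20}, we assume that $1-q\in\cQ$ whenever $q\in\cQ$, which at most doubles the class. We also assume $|\cQ|\ge2$. When the data player picks a distribution $p$ and the query player picks $q$, the payoff is
\[
A(p,q)=q(D)-q(p).
\]
Closure under negation gives
\[
\err(p):=\max_{q\in\cQ}|q(D)-q(p)|=\max_{q\in\cQ}A(p,q),
\]
which is a convex function of $p$. We need no theory of equilibria, because both proofs compare the data player directly with the strategy $D$.

\section{Primal Oracle-Efficient Framework}\label{sec:primal}

Both primal algorithms perturb their objective by a random function $Z(x)=\langle\sigma,\phi(x)\rangle$, where $\phi\colon\cX\to\{0,1\}^m$ is fixed and $\sigma\in\mathbb R^m$ has independent coordinates.

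\begin{definition}[Separator Set]
A set $\sep(\cQ)$ of $\{0,1\}$-valued queries is a \emph{separator set} if no two distinct records agree on all of them.
\end{definition}

\begin{itemize}
\item In \fem, $m=d$, $\phi(x)=x$, and each $-\sigma_j$ is exponential with mean $\eta$.
\item In \sfem, $m=|\sep(\cQ)|$, $\phi(x)$ lists the values of the separator queries at $x$, and each $\sigma_j$ is Laplace with scale $\eta$.
\end{itemize}
In both cases $\phi$ is injective, so $d\le m$, and each $\sigma_j$ has density at most $1/\eta$. With these choices, Algorithm~\ref{alg:primal} is exactly \fem or \sfem.

\begin{algorithm}[h]
\caption{\fem and \sfem \citep{VTBSW20}}\label{alg:primal}
\begin{algorithmic}
\REQUIRE Dataset $D$, class $\cQ$, privacy $\rho$, rounds $T$, noise scale $\eta$, sample size $s$.
\STATE Set $\lambda=n\sqrt{\rho/(2T)}$ and draw $q_0\in\cQ$ uniformly.
\FOR{$t=1$ \textbf{to} $T$}
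\STATE \textbf{Data player:} For each of $s$ fresh copies of $Z$, ask the oracle for a maximizer of $Z+\sum_{i=0}^{t-1}q_i$ over $\cX$. Let $\hD^t$ be the empirical distribution of the answers.
\STATE \textbf{Query player:} Draw $q_t=q$ with probability proportional to $\exp(\lambda A(\hD^t,q))$.
\ENDFOR
\RETURN $\hD=\frac1T\sum_{t=1}^T\hD^t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy]
Algorithm~\ref{alg:primal} is $\rho$-zCDP, however the oracle answers.
\end{theorem}
\begin{proof}
The oracle sees only earlier queries and independent noise. Given the past, the draw of $q_t$ is $(\rho/T)$-zCDP by Lemma~\ref{lem:em}. Compose the $T$ draws.
\end{proof}

The accuracy of both algorithms follows from one statement, proved in Appendix~\ref{app:primal}.

\begin{theorem}[Accuracy]\label{thm:main}
Let $\rho>0$ and $\beta\in(0,1)$, and put $B=m^{3/4}d^{1/4}$ and $L=\ln(|\cQ|/\beta)$. Run \fem or \sfem with an exact oracle and
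\[
T=\lceil Bn\sqrt\rho/L\rceil,\qquad \eta=(m/d)^{1/4}\sqrt T,\qquad s=\lceil\lambda^2/L\rceil .
\]
For every $D\in\cX^n$, with probability at least $1-\beta$,
\[
\err(\hD)\le9\sqrt{\frac{BL}{n\sqrt\rho}} .
\]
\end{theorem}

The number of oracle calls is $Ts\le T+n^2\rho/(2L)$. Substituting the two values of $m$ gives the following.

\begin{corollary}[\fem Accuracy]
With probability at least $1-\beta$, the output of \fem satisfies
\[
\max_{q\in\cQ}|q(D)-q(\hD)|\le\frac{9\,d^{1/2}\sqrt{\ln(|\cQ|/\beta)}}{\rho^{1/4}n^{1/2}} .
\]
\end{corollary}

\begin{corollary}[\sfem Accuracy]
With probability at least $1-\beta$, the output of \sfem satisfies
\[
\max_{q\in\cQ}|q(D)-q(\hD)|\le\frac{9\,|\sep(\cQ)|^{3/8}d^{1/8}\sqrt{\ln(|\cQ|/\beta)}}{\rho^{1/4}n^{1/2}} .
\]
\end{corollary}

\begin{remark}
By \eqref{eq:rho}, both bounds hold under $(\eps,\delta)$-DP with $9/\rho^{1/4}$ replaced by $16\ln^{1/4}(1/\delta)/\eps^{1/2}$. They therefore imply both forms of Corollaries 8.1 and 8.2 of \citet{VTBSW20}.
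\end{remark}

\section{\dqb: \dq with Blocks}\label{sec:dual}

The dual algorithms use an approximate oracle. Given a multiset $U$ of queries, it returns a record $x$ for which $\frac1{|U|}\sum_{q\in U}q(x)$ is within $\alpha/4$ of its maximum. \dq pays for a fresh sample of queries before each call. Algorithm~\ref{alg:dual} pays once per block of $\Theta(1/\alpha)$ calls.

\begin{theorem}\label{thm:dual}
Let $\alpha,\beta\in(0,1)$. Algorithm~\ref{alg:dual} makes $T=O(\alpha^{-2}\log|\cQ|)$ oracle calls and returns a dataset $\widetilde D\in\cX^T$. However the oracle answers, the algorithm is $\rho$-zCDP with
\[
\rho=O\left(\frac{\log(|\cX|T/\beta)\log^3|\cQ|}{n^2\alpha^5}\right).
\]
If the oracle meets its specification, then $\err(\widetilde D)\le\alpha$ with probability at least $1-\beta$.
\end{theorem}

By \eqref{eq:rho}, under $(\eps,\delta)$-DP this is the accuracy stated for \dqrs:
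\[
\alpha=O\left(\frac{\log(|\cX|T/\beta)\log^3|\cQ|\log(1/\delta)}{n^2\eps^2}\right)^{1/5}.
\]

\begin{algorithm}[h]
\caption{\dq with Blocks}\label{alg:dual}
\begin{algorithmic}
\REQUIRE Dataset $D$, class $\cQ$, accuracy $\alpha$, failure probability $\beta$.
\STATE Set $\gamma=\alpha/50$, $K=\lceil\gamma^{-1}\ln|\cQ|\rceil$, $N=\lceil2/\gamma\rceil$, $T=KN$, $s=\lceil\ln(3K|\cX|/\beta)/(2\gamma^2)\rceil$.
\FOR{$k=1$ \textbf{to} $K$}
\STATE Draw a multiset $S_k$ of $s$ independent queries from $\mu_k(q)\propto\exp\big(k\,q(D)-\sum_{j=1}^{k-1}q(p_j)\big)$.
\STATE Let $p$ be the point mass at a fixed element of $\cX$.
\FOR{$i=1$ \textbf{to} $N$}
\STATE Call the oracle on $\lfloor e^{-q(p)}/\gamma\rfloor$ copies of each $q\in S_k$, and let $x$ be its answer.
\STATE With $h=2/(i+1)$, replace $p$ by $(1-h)p+h\mathbf 1_x$.
\ENDFOR
\STATE Set $p_k=p$.
\ENDFOR
\RETURN $T$ independent records $\widetilde D$ from $\bar p=\frac1K\sum_kp_k$, redrawn until $\max_q|q(\widetilde D)-q(\bar p)|\le\gamma$.
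\end{algorithmic}
\end{algorithm}

The exponent of $\mu_k$ contains $k$ copies of $q(D)$ but only $k-1$ synthetic answers. Because of the extra copy, the loss to be minimized in block $k$ and its empirical version are
\[
H_k(p)=\E_{q\sim\mu_k}e^{-q(p)},\qquad \hH_k(p)=\frac1s\sum_{q\in S_k}e^{-q(p)},
\]
and the latter can be computed from $S_k$ without reading $D$. The analysis, given in Appendix~\ref{app:dual}, rests on two lemmas. The first lets one sample serve the whole block. The second says that the inner loop does nearly as well as $D$.

\begin{lemma}[Sample Accuracy]\label{lem:unif}
Given the earlier blocks, with probability at least $1-\beta/K$ we have $|H_k(p)-\hH_k(p)|\le\gamma$ for all distributions $p$ on $\cX$ simultaneously.
\end{lemma}

\begin{lemma}[Block Accuracy]\label{lem:fw}
If the oracle meets its specification, then $\hH_k(p_k)\le\hH_k(D)+\alpha/4+2\gamma$.
\end{lemma}

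\begin{remark}
The analysis of \dqrs treats recycled queries as independent draws from the next distribution. That distribution depends on a best response computed from the same queries, while the rejection sampling lemma \citep[Lemma 10]{VTBSW20} concerns fixed distributions, so this step appears to need a further argument. The question does not arise for \dqb, because Lemma~\ref{lem:unif} is uniform in $p$.
\end{remark}

\section{Conclusion and Future Work}

Each guarantee above comes from telescoping one potential, with the private dataset as the comparator. For the primal algorithms this also lowers the dependence on the dimension to $d^{1/2}$. We have not determined whether another choice of parameters brings \fem down to the $d^{1/4}$ of \mwem, and we have not tested \dqb experimentally.

\begin{thebibliography}{99}\small

\bibitem[Abernethy et~al.(2014)]{ALST14}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. In \emph{COLT}, 2014.

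\bibitem[Beier and V\"ocking(2006)]{BV06}
R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35(4), 2006.

\bibitem[Bun and Steinke(2016)]{BS16}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Dud\'ik et~al.(2020)]{DHLSSV20}
M.~Dud\'ik, N.~Haghtalab, H.~Luo, R.~E. Schapire, V.~Syrgkanis, and J.~Wortman Vaughan. Oracle-efficient online learning and auction design. \emph{J. ACM}, 67(5), 2020. arXiv:1611.01688.

\bibitem[Dwork et~al.(2006)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Dwork et~al.(2010)]{DRV10}
C.~Dwork, G.~N. Rothblum, and S.~Vadhan. Boosting and differential privacy. In \emph{FOCS}, 2010.

\bibitem[Dwork et~al.(2015)]{DNT15}
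C.~Dwork, A.~Nikolov, and K.~Talwar. Efficient algorithms for privately releasing marginals via convex relaxations. \emph{Discrete Comput. Geom.}, 53(3), 2015.

\bibitem[Frank and Wolfe(1956)]{FW56}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3, 1956.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55(1), 1997.

\bibitem[Gaboardi et~al.(2014)]{GGHRW14}
M.~Gaboardi, E.~J. Gallego Arias, J.~Hsu, A.~Roth, and Z.~S. Wu. Dual Query: Practical private query release for high dimensional data. In \emph{ICML}, 2014.

\bibitem[Ghazi et~al.(2026)]{GGKKKM26}
B.~Ghazi, C.~Guzm\'an, P.~Kamath, A.~Knop, R.~Kumar, and P.~Manurangsi. Fixed-parameter tractability of private synthetic data generation. arXiv:2606.11283.

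\bibitem[Hardt and Rothblum(2010)]{HR10}
M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

\bibitem[Hardt et~al.(2012)]{HLM12}
M.~Hardt, K.~Ligett, and F.~McSherry. A simple and practical algorithm for differentially private data release. In \emph{NIPS}, 2012.

\bibitem[Hoeffding(1963)]{Hoeffding63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem[Hsu et~al.(2013)]{HRU13}
J.~Hsu, A.~Roth, and J.~Ullman. Differential privacy for the analyst via private equilibrium computation. In \emph{STOC}, 2013.

\bibitem[Jaggi(2013)]{Jaggi13}
M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 71(3), 2005.

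\bibitem[McSherry and Talwar(2007)]{MT07}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Mulmuley et~al.(1987)]{MVV87}
K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.

\bibitem[Neel et~al.(2019)]{NRW19}
S.~Neel, A.~Roth, and Z.~S. Wu. How to use heuristics for differential privacy. In \emph{FOCS}, 2019.

\bibitem[Negrea et~al.(2026)]{NTF26}
J.~Negrea, A.~Terenin, and G.~Farina. Anisotropic Gaussian follow-the-perturbed-leader for structured online learning. arXiv:2612.49037.

\bibitem[Suggala and Netrapalli(2020)]{SN20}
A.~S. Suggala and P.~Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. In \emph{ALT}, 2020.

\bibitem[Syrgkanis et~al.(2016)]{SKS16}
V.~Syrgkanis, A.~Krishnamurthy, and R.~E. Schapire. Efficient algorithms for adversarial contextual learning. In \emph{ICML}, 2016.

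\bibitem[Vietri et~al.(2020)]{VTBSW20}
G.~Vietri, G.~Tian, M.~Bun, T.~Steinke, and Z.~S. Wu. New oracle-efficient algorithms for private synthetic data release. In \emph{ICML}, 2020. Statement numbers refer to arXiv:2007.05453.

\end{thebibliography}

\appendix

\section{Missing Proofs in Section~\ref{sec:primal}}\label{app:primal}

Write $G_t=Z+\sum_{i=0}^{t-1}q_i$, and let $P_t$ be the law of its maximizer over a fresh draw of $Z$. Thus $P_t$ is a deterministic function of $q_0,\dots,q_{t-1}$. We first show that the payoffs $A(P_t,q_t)$ are small on average, and then that the errors of the $\hD^t$ are not much larger.

\begin{lemma}[Data Player's Payoff]\label{lem:data}
For every sequence $q_0,\dots,q_T\in\cQ$,
\[
\sum_{t=1}^TA(P_t,q_t)\le1+3\eta\sqrt{md}+2mT/\eta .
\]
\end{lemma}

\begin{proof}
Let $x$ maximize $G_t$. Suppose that another record comes within $1$ of the maximum. It differs from $x$ in some coordinate $\phi_j$, and for that $j$,
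\[
\max_{y:\,\phi_j(y)=1}G_t(y)-\max_{y:\,\phi_j(y)=0}G_t(y)\in[-1,1].
\]
For fixed $j$, the left side is $\sigma_j$ plus a function of the other noise coordinates, so this has probability at most $2/\eta$. Hence $x$ wins by more than $1$ except with probability $2m/\eta$. (For the same reason, ties have probability zero.)

When $x$ wins by more than $1$, adding $q_t$ raises the maximum by exactly $q_t(x)$. Otherwise it raises the maximum by at most $1$. So the nonnegative potential $\Phi_t=\E[\max G_t-G_t(D)]$ satisfies
\[
\Phi_{t+1}-\Phi_t\le q_t(P_t)+2m/\eta-q_t(D)=2m/\eta-A(P_t,q_t).
\]
Summing gives $\sum_tA(P_t,q_t)\le\Phi_1+2mT/\eta$, and $\Phi_1\le1+\E[\max Z-Z(D)]$.

It remains to check that $\E[\max Z-Z(D)]\le3\eta\sqrt{md}$. For \fem, $Z\le0$ and $-\E Z(D)\le\eta d$. For \sfem, $\E Z(D)=0$. Put $\theta=\sqrt{d/m}/(2\eta)$. Since $\theta\eta\le1/2$, we have $\E e^{\theta\sigma_j}=(1-\theta^2\eta^2)^{-1}\le e^{d/(2m)}$, and by Jensen's inequality
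\[
\E\max Z\le\frac1\theta\ln\sum_{y\in\cX}\E e^{\theta Z(y)}\le\frac{d\ln2+d/2}{\theta}\le3\eta\sqrt{md}.\qedhere
\]
\end{proof}

\begin{lemma}[Query Player's Shortfall]\label{lem:query}
Let $\xi_t=\err(\hD^t)-A(P_t,q_t)$. Conditionally on everything before round $t$,
\[
\E e^{\lambda\xi_t}\le|\cQ|\,e^{\lambda^2/(8s)} .
\]
\end{lemma}

\begin{proof}
The normalizing sum of the exponential mechanism is at least its largest term, $e^{\lambda\err(\hD^t)}$. Averaging over $q_t$ with $\hD^t$ fixed therefore gives
\[
\E_{q_t}e^{\lambda\xi_t}\le\sum_{q\in\cQ}\frac{e^{\lambda A(\hD^t,q)}}{e^{\lambda\err(\hD^t)}}\cdot e^{\lambda(\err(\hD^t)-A(P_t,q))}=\sum_{q\in\cQ}e^{\lambda(q(P_t)-q(\hD^t))}.
\]
Since $\hD^t$ consists of $s$ independent draws from $P_t$, each term has mean at most $e^{\lambda^2/(8s)}$ by Lemma~\ref{lem:hoeff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:data} holds for every sequence of queries, and so for the one the algorithm draws. With our $\eta$, its right side is $1+5B\sqrt T\le6B\sqrt T$.

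Applying Lemma~\ref{lem:query} round by round, with $s\ge\lambda^2/L$, gives $\E e^{\lambda\sum_t\xi_t}\le(|\cQ|e^{L/8})^T$. By Markov's inequality, with probability at least $1-\beta$,
\[
\lambda\sum_{t=1}^T\xi_t\le T\ln|\cQ|+TL/8+\ln(1/\beta)\le9TL/8 .
\]
On this event, convexity gives
\[
\err(\hD)\le\frac1T\sum_{t=1}^T\err(\hD^t)=\frac1T\sum_{t=1}^T\big(A(P_t,q_t)+\xi_t\big)\le\frac{6B}{\sqrt T}+\frac{9L}{8\lambda}.
\]
Put $u=Bn\sqrt\rho/L$, so that the claimed bound is $9B/\sqrt u$. If $u<1$, this exceeds $1$ and there is nothing to prove. Otherwise $u\le T\le2u$ and $L/\lambda=B\sqrt{2T}/u\le2B/\sqrt u$, so the error is at most $(6+9/4)B/\sqrt u$.
\end{proof}

\section{\dqb: \dq with Blocks}\label{app:dual}

\begin{proof}[Proof of Privacy for Theorem~\ref{thm:dual}]
The algorithm reads $D$ only in its $Ks$ draws of queries. Given the past, each is $(2K^2/n^2)$-zCDP by Lemma~\ref{lem:em}. Composition gives $\rho=2K^3s/n^2$, which has the stated order.
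\end{proof}

\subsection*{Accuracy}

\begin{proof}[Proof of Lemma~\ref{lem:unif}]
For a function on $\cQ$, call the absolute difference between its means under $\mu_k$ and over $S_k$ its \emph{deviation}. For $r\ge1$ and $x_1,\dots,x_r\in\cX$, the function $q\mapsto\prod_{i=1}^r(1-q(x_i))$ takes values in $[0,1]$. By Lemma~\ref{lem:hoeff}, every such product has deviation at most $r\gamma$, except with total probability
\[
\sum_{r\ge1}2|\cX|^re^{-2sr^2\gamma^2}\le2\sum_{r\ge1}\Big(\frac{\beta}{3K}\Big)^r\le\frac\beta K .
\]
Outside this event, take any $p$. Averaging over independent $x_i\sim p$ shows that $q\mapsto(1-q(p))^r$ has deviation at most $r\gamma$. Hence $e^{-q(p)}=e^{-1}\sum_{r\ge0}(1-q(p))^r/r!$ has deviation at most $e^{-1}\sum_{r\ge0}r\gamma/r!=\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fw}]
Consider one step, from $p$ to $p'=(1-h)p+h\mathbf 1_x$, and let $U$ be the oracle's input. Put $\ell=\frac1s\sum_{q\in S_k}e^{-q(p)}q$, a function on $\cX$. Then $\ell-\gamma\le\frac\gamma s\sum_{q\in U}q\le\ell$ and $|U|\le s/\gamma$, so the oracle's answer satisfies $\ell(x)\ge\ell(D)-\alpha/4-\gamma$. The second derivative of $e^{-v}$ lies in $[0,1]$ for $v\in[0,1]$, so
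\[
\hH_k(D)\ge\hH_k(p)-\big(\ell(D)-\ell(p)\big),\qquad
\hH_k(p')\le\hH_k(p)-h\big(\ell(x)-\ell(p)\big)+h^2/2 .
\]
Let $g_i$ be the value of $\hH_k(p)-\hH_k(D)-\alpha/4-\gamma$ after step $i$. The last three inequalities give $g_i\le(1-h)g_{i-1}+h^2/2$. Thus $g_1\le1/2$, and by induction
\[
g_i\le\frac{i-1}{i+1}\cdot\frac2i+\frac{2}{(i+1)^2}\le\frac2{i+1}.
\]
In particular $g_N\le\gamma$.
\end{proof}

\begin{proof}[Proof of Accuracy for Theorem~\ref{thm:dual}]
With probability at least $1-\beta$, the conclusion of Lemma~\ref{lem:unif} holds in every block. Lemma~\ref{lem:fw} then gives $H_k(p_k)\le H_k(D)+\alpha/4+4\gamma$ for all $k$.

Let $W_k=\sum_{q\in\cQ}\exp\big(\sum_{j=1}^kA(p_j,q)\big)$, so that $W_0=|\cQ|$. Multiplying the unnormalized weights of $\mu_k$ by $e^{-q(p_k)}$ gives the terms of $W_k$, and multiplying them by $e^{-q(D)}$ gives the terms of $W_{k-1}$. Since $H_k(D)\ge1/e$,
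\[
\frac{W_k}{W_{k-1}}=\frac{H_k(p_k)}{H_k(D)}\le1+e(\alpha/4+4\gamma).
\]
The largest term of $W_K$ is $e^{K\err(\bar p)}$, so
\[
\err(\widetilde D)\le\gamma+\err(\bar p)\le\gamma+\frac{\ln W_K}{K}\le2\gamma+e(\alpha/4+4\gamma)<\alpha .
\]
Finally, $T\ge2\gamma^{-2}\ln|\cQ|$, so by Lemma~\ref{lem:hoeff} each draw of $\widetilde D$ is rejected with probability at most $2|\cQ|e^{-2T\gamma^2}\le1/4$. The last line of the algorithm therefore takes at most $4/3$ attempts in expectation, and it makes no oracle calls.
\end{proof}

\end{document}
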